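# Near-Optimal Bayesian Coreset Construction for All Log-Concave Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset replaces a dataset with a small weighted subset that has nearly the same posterior. But even when an excellent small coreset exists, known constructions need not find one: their guarantees rely on smoothness, strong concavity, or data-dependent constants. This work shows that log-concavity alone suffices to compete with the best coreset. We develop *greedy tangent-matched batching (GTB)*, a polynomial-time construction for arbitrary log-concave models with $d$ parameters. If $k$ points with polynomially bounded weights achieve Kullback–Leibler error $\varepsilon\le1$, then GTB finds $M$ points with error $\varepsilon+O(d(k+d)/M)$, for every $M\gtrsim d(k+d)\log^2(2d)$. The constants are universal. The paper concludes with a matching lower bound: even when $k\ge d$ and an exact coreset of size $k$ exists, it is NP-hard to improve the leading factor $d$ to $d^{1-\eta}$ for any $\eta>0$.

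## 1. Introduction

Each step of a standard Markov chain Monte Carlo algorithm visits all $N$ observations, so long runs on large datasets are expensive. Bayesian coresets (Huggins et al., 2016; Campbell & Broderick, 2019) address this by compressing the data once and running all later inference on the compressed data. How far a dataset can be compressed depends on the dataset. The natural goal for an automated construction is therefore to do nearly as well as the best coreset for the data at hand.

Campbell & Broderick (2018) made progress toward this goal by observing that the scale of the weights must be left free. Their algorithm, greedy iterative geodesic ascent (GIGA), has a log-likelihood error that decays geometrically. But the rate of decay depends on the data and can be arbitrarily slow. To our knowledge, no subsequent construction is guaranteed to compete with the best coreset without further conditions on the data.

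In this work, we give such a guarantee for every log-concave model, with error measured directly between posteriors. The class includes logistic, log-linear Poisson and quantile regression with any design and any log-concave prior, as well as models with hard constraints. We first show that cancellation among log-likelihoods can stall GIGA on a dataset of three points (Proposition 2.1). In a log-concave model, this cancellation can be confined to the $d$-dimensional space of linear functions. Our algorithm treats that space exactly and approximates the nonnegative remainders greedily. With $M$ points, it comes within $O(d(k+d)/M)$ of the best error achievable with $k$ points (Theorem 3.1). We then show that, for $k\ge d$, no efficient algorithm improves this term by a power of $d$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4.1).

## 2. Bayesian Coresets

### 2.1. Background

Write $f_0=-\log\pi_0$ for the prior potential and $f_n=-\log p(y_n\mid\theta)$ for the potential of observation $n\in[N]$. The model is *log-concave* if every $f_n:\mathbb R^d\to(-\infty,\infty]$, $0\le n\le N$, is convex. For weights $w\in\mathbb R_+^N$ and any function $P$, define
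$$F_w=f_0+\sum_{n=1}^Nw_nf_n,\qquad Z(P)=\int e^{-P},\qquad \nu_P=\frac{e^{-P}}{Z(P)},$$
with $0\cdot\infty=0$. The coreset posterior is $\pi_w=\nu_{F_w}$. Unit weights give the full potential $F$ and the posterior $\pi$, and we assume $0<Z(F)<\infty$. The best coreset of size $k$ solves
$$\min_w\ \mathrm{KL}(\pi\|\pi_w)\quad\text{s.t.}\quad w\ge0,\quad\|w\|_0\le k,\tag{1}$$
where the objective is infinite if $\pi_w$ is improper. This direction of the divergence heavily penalizes a coreset that misses posterior mass, the failure that motivated GIGA. Throughout, $c$ and $C$ are positive universal constants that may change from line to line, while $C_0,C_1,C_2$ are fixed.

Hilbert coreset methods replace the objective of Eq. (1) with a norm on log-likelihoods. Their bounds transfer to the posterior under strong log-concavity (Huggins et al., 2018). Sparse variational inference (Campbell & Beronov, 2019) optimizes a KL divergence directly, without an approximation guarantee. Iterative hard thresholding (Zhang et al., 2021) competes with the best sparse vector in a Hilbert norm under a restricted isometry condition. Subsampling followed by weight optimization gives good coresets in exponential families and smooth strongly log-concave models (Naik et al., 2022), and under subexponentiality and alignment conditions (Campbell, 2024).

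For general sparse approximation, conditions of this kind are hard to avoid. Greedy guarantees involve conditioning (Natarajan, 1995), and there is complexity-theoretic evidence that they must (Foster et al., 2015; Lin et al., 2026). The closest predecessor of our result is an exception. Bhaskara et al. (2015) show that if a *nonnegative* linear system has a $k$-sparse nonnegative solution, one can efficiently find an $O(k/\varepsilon^3)$-sparse solution with relative $\ell_1$ error $\varepsilon$. We share their principle that nonnegativity can replace conditioning. In our setting there is also a signed linear part, and the normalizing constant must be controlled over all of $\mathbb R^d$.

### 2.2. Cancellation Among Log-Likelihoods

Near the posterior mean, individual log-likelihoods can have large slopes that nearly cancel in the sum. A method that adds one point at a time may then find no useful point.

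**Proposition 2.1.** *For any $M$, there are Gaussian models with $d=2$ and $N=3$ in which $M$ iterations of GIGA, using the norm $\|f\|^2=\mathbb E_\pi|\nabla f|^2$, give arbitrarily large $\mathrm{KL}(\pi\|\pi_w)$.*

*Proof.* Let $f_0=0$, $f_{1,2}=\pm\rho\theta_1+\theta_1^2/4$ and $f_3=\theta_2^2/2$, so $\pi=\mathcal N(0,I)$. In the orthonormal basis $\theta_1,\theta_1^2/2,\theta_2^2/2$, the three vectors are $(\pm\rho,\frac12,0)$ and $(0,0,1)$, with sum $(0,1,1)$. Denote their normalizations by $\ell_n$ and $\ell$.

GIGA starts at $\ell_3$. From a unit iterate $z$, it moves to the normalization of $(1-\gamma)z+\gamma\ell_n$ for some $n$, where $\gamma\in[0,1]$ and
$$\frac{\gamma}{1-\gamma}=\frac{\langle\ell,\ell_n\rangle-\langle\ell,z\rangle\langle\ell_n,z\rangle}{\langle\ell,z\rangle-\langle\ell,\ell_n\rangle\langle\ell_n,z\rangle}.$$
Write $z=\sum_ns_n\ell_n$, and suppose that $(s_1+s_2)/s_3\to0$ as $\rho\to\infty$. Choosing $n=3$ does not increase this ratio, and choosing $n\in\{1,2\}$ gives $\gamma\to0$. By induction, the ratio tends to zero after $M$ iterations. Hence the output weights $w_1,w_2$ tend to zero, and so does the precision of $\theta_1$ under $\pi_w$. ∎

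Convexity offers a remedy. After subtracting its tangent plane at a common point, each $f_n$ is nonnegative, so the remainders cannot cancel. We will add points in batches whose total tangent slope is controlled exactly.

## 3. Greedy Tangent-Matched Batching (GTB)

Section 3.1 separates the tangent planes from the remainders, and Section 3.2 constructs a starting point. Section 3.3 selects each batch by convex optimization and rounding. Section 3.4 extracts the coreset, and Section 3.5 proves the following guarantee. We write $\pi^A$ for $\pi$ conditioned on a set $A$.

**Theorem 3.1.** *There is a universal constant $C$ such that the following holds in every log-concave model. Let $k\ge1$, $W\ge2$, $\delta\in(0,1]$ and $M\ge Cd(k+d)\log^2(2d)$. Let $v\ge0$ have at most $k$ nonzero entries, all in $[1/W,W]$, and satisfy $\mathrm{KL}(\pi\|\pi_v)\le1$. With probability at least $0.9$, Algorithm 1, which is not given $v$, returns $w\ge0$ with $\|w\|_0\le M$ such that:*

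*(a) if $\delta\le W^{-2}$, then*
$$\mathrm{KL}(\pi\|\pi_w)\le\mathrm{KL}(\pi\|\pi_v)+C\,\frac{d(k+d)}{M};$$

*(b) for any $\delta$, the same bound holds for $\mathrm{KL}(\pi^A\|\pi_w)$, for some $A$ with $\pi(A)\ge1-\delta$.*

*The algorithm uses $q$ draws from log-concave distributions and $Nq$ arithmetic operations and evaluations of the $f_n$ or their subgradients. Here $q$ is polynomial in $M$, $1/\delta$, $\log(NW)$ and the bit length of the subgradients.*

Standard samplers provide the draws in polynomial time (Appendix B). The weight range $W$ affects only the running time. Thus part (a) takes polynomial time when $W=N^{O(1)}$, while part (b) allows exponentially large $W$. Pinsker's inequality gives the second part of the following consequence.

**Corollary 3.2.** *Suppose that some coreset of size $k$ with weights in $[N^{-O(1)},N^{O(1)}]$ has error at most $\varepsilon\in(0,1]$. Then a coreset of size $O\big(d(k+d)(\varepsilon^{-1}+\log^2(2d))\big)$ with error at most $2\varepsilon$ can be found in polynomial time. One of the same size with total variation error at most $2\sqrt\varepsilon$ can be found in time nearly linear in $N$.*

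---

**Algorithm 1** GTB: Greedy Tangent-Matched Batching

**Require:** $(f_n)_{n=0}^N$, $k$, $M$, $W$, $\delta$

1. Standardize $\theta$, and compute the slopes $b_n$ and means $\mu_n$. ▷ Section 3.1
2. Set $P\gets P_0$, $\alpha\gets1$, $w\gets0$. ▷ Eq. (6)
3. **for** each step size $\gamma$ in the schedule of Eq. (11) **do**
   - Approximately minimize $\tilde R(x)$ over $x\in\mathcal X$. ▷ Eq. (10)
   - Round $x$ to a sparse batch $u$. ▷ Lemma 3.6, Appendix B
   - Set $w\gets\dfrac{(1-\gamma)(1-\alpha)w+\gamma u}{1-(1-\gamma)\alpha}$, then $\alpha\gets(1-\gamma)\alpha$.
   - Set $P\gets\alpha P_0+(1-\alpha)F_w$.
4. **return** $w$

---

### 3.1. Removing the Tangent Planes

We use three facts about a log-concave real random variable $X$ with standard deviation $\sigma$ (Lovász & Vempala, 2007, Section 5). Its density is at most $1/\sigma$, it satisfies $\Pr(X\ge\mathbb EX)\ge1/e$, and $\Pr(|X-\mathbb EX|>t\sigma)\le e^{1-t}$.

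Set $\zeta=\delta M^{-10}$. Using the empirical mean and covariance of $\mathrm{poly}(d,1/\zeta)$ posterior draws, choose affine coordinates in which, with probability $0.99$,
$$|\mathbb E_\pi\theta|\le\zeta,\qquad\tfrac12I\preceq\mathrm{Cov}_\pi(\theta)\preceq2I.$$
A halfspace that meets the ball $B=\{|\theta|\le1/20\}$ then has probability at least $1/e-\sqrt2(1/20+\zeta)>0.19$. By separation, *every convex set with posterior probability at least $0.81$ contains $B$.*

In particular, each $f_n$ is finite on $B$. Subtract constants so that $f_n(0)=0$, choose $b_n\in\partial f_n(0)$, and set $g_n=f_n-\langle b_n,\theta\rangle\ge0$. This is the decomposition used for control variates in subsampling MCMC (Baker et al., 2019). It gives
$$F_w=\langle\beta(w),\theta\rangle+g_0+G_w,\qquad\beta(w)=b_0+\sum_{n\ge1}w_nb_n,\qquad G_w=\sum_{n\ge1}w_ng_n.$$

Next we estimate the means of the remainders. Let $\hat S_n$ be the empirical survival function of $g_n$ under $C\zeta^{-2}\log(2N)$ fresh posterior draws, and set $\mu_n=\int_0^\infty(\hat S_n(t)-\zeta)_+\,dt$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $0.99$ every $\hat S_n$ is uniformly within $\zeta$ of the true survival function. Let $A_n$ be the complement of a set of probability $2\zeta$ on which $g_n$ is largest. Then
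$$\mathbb E_\pi[g_n;A_n]\le\mu_n\le\mathbb E_\pi g_n.\tag{2}$$
We condition on the success of these two estimation steps.

Call a convex $P$ with $P(0)=0$ *regular* if $\mathrm{KL}(\pi^A\|\nu_P)\le3$ for some $A$ with $\pi(A)\ge0.9$. The proofs of Lemmas 3.3–3.6 are in Appendix A.

**Lemma 3.3.** *If $P$ is regular with set $A$, then:*

1. *$P\ge-80d$ everywhere, $P\le80d$ on $B$, and $\mathbb E_{\pi^A}P\le8d$;*
2. *$\mathbb E_{\nu_P}e^{P/2}\le2^d$, and $\mathbb E_{\nu_P}e^{c|\langle z,\theta\rangle|}\le2$ for every unit vector $z$;*
3. *$|\log Z(P)-\log Z(F)|\le Cd$.*

Both $F$ and $F_v$ are regular with $A=\mathbb R^d$. Since $\beta(v)\in\partial F_v(0)$ and $G_v\le F_v-\langle\beta(v),\theta\rangle$, there is a universal integer $C_0$ such that
$$\max\{|\beta(v)|,\ \mathbb E_\pi G_v,\ \mathbb E_{\pi_v}G_v\}\le C_0d/2.\tag{3}$$
Likewise, $0\le g_n\le F-\langle\beta(\mathbf 1),\theta\rangle$ gives
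$$\|F\|_{L^2(\pi)}\le Cd,\qquad\|g_n\|_{L^2(\pi)}\le Cd\quad(0\le n\le N).\tag{4}$$
Finally, the Cauchy–Schwarz and Jensen inequalities give a universal $C_1$ such that, for regular $P$ and $|\beta|\le C_0d$,
$$\mathbb E_{\nu_P}\exp\left(\frac{|P|+|\langle\beta,\theta\rangle|}{C_1d}\right)\le C.\tag{5}$$

### 3.2. Initialization

GTB starts near the posterior and gradually replaces the starting potential with batches of data. Starting at $F$ itself would be unsafe, since even a tiny multiple of $F$ can impose a hard constraint. We instead start at
$$P_0(\theta)=\inf_{s\ge1}\left\{sF(\theta/s)+200d^2(s-1)\right\}.\tag{6}$$

**Lemma 3.4.** *The function $P_0$ is convex, $P_0(0)=0$, $Z(P_0)\le eZ(F)$, and*
$$-80d\le P_0\le\min\{F,\ Cd^2(1+|\theta|)\}.$$

Let $\mathcal W=\{w\ge0:|\beta(w)|\le C_0d,\ \langle\mu,w\rangle\le C_0d\}$. This set is convex and contains $v$. Call $P=\alpha P_0+(1-\alpha)F_w$ *admissible* if $\alpha\in[0,1]$, $\|w\|_0\le M$, and either $w\in\mathcal W$ or $\alpha=1$. For such a representation, define
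$$L(P)=\alpha\,\mathbb E_\pi P_0+(1-\alpha)\big(\mathbb E_\pi g_0+\langle\mu,w\rangle\big),$$
$$J(P)=L(P)+\log Z(P)-\mathbb E_\pi F-\log Z(F).$$
Note that $|L(P)|\le Cd$. The cost $J(P)$ is $\mathrm{KL}(\pi\|\nu_P)$ with $\mathbb E_\pi P$ replaced by its approximation $L(P)$. Lemma 3.4 gives $J(P_0)\le1$.

**Lemma 3.5.** *We have $J(F_v)\le\mathrm{KL}(\pi\|\pi_v)+1/M$. For admissible $P$, the set $A=\bigcap_{n:w_n>0}A_n$ satisfies $\pi(A^c)\le\min\{\delta,0.1\}$ and*
$$\mathrm{KL}(\pi^A\|\nu_P)\le J(P)+1/M.$$
*If also $\alpha=0$, $\delta\le W^{-2}$ and $\|w\|_1\le MW$, this inequality holds with $A=\mathbb R^d$.*

In particular, an admissible $P$ has $J(P)\ge-1/M$, and it is regular whenever $J(P)\le2$.

### 3.3. Batch Selection and Rounding

Given an iterate $P$, a step size $\gamma$ and a batch $u\in\mathcal W$, the next iterate is $P^+=(1-\gamma)P+\gamma F_u$. Its cost satisfies
$$e^{J(P^+)}=K\,R(u),\qquad R(u)=e^{\gamma\langle\mu,u\rangle}\,\mathbb E_{\nu_P}e^{\gamma(P-F_u)},\tag{7}$$
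where $\log K=J(P)+\gamma(\mathbb E_\pi g_0-L(P))$ does not depend on $u$. We seek a sparse $u$ with small $R(u)$.

GIGA optimizes one scale for the whole coreset; here each point receives its own scale. Let $\mathcal I$ consist of the pairs $(n,\lambda)$ with $n\in[N]$ and $\lambda$ a power of two in $[1/(2C_0dW),W]$. Interpret $x_{n\lambda}\ge0$ as a fractional number of copies of point $n$, each of weight $\lambda$. With $m=2k+C_0d$, define
$$u(x)_n=\sum_\lambda\lambda x_{n\lambda},\qquad\mathcal X=\Big\{x\in\mathbb R_+^{\mathcal I}:\ \sum_ix_i\le m,\ u(x)\in\mathcal W\Big\}.$$

We round $x$ using a second-moment variant of the sub-isotropic rounding of Bansal (2019).

**Lemma 3.6.** *Let $n_0=128m+8(d+2)$. Given $x\in\mathcal X$, one can draw $X\ge0$ with $\|X\|_0\le n_0$, in expected time polynomial in $d$ and $\|x\|_0$. The quantities $\sum_ix_i$, $\beta(u(x))$ and $\langle\mu,u(x)\rangle$ are preserved exactly, and*
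$$\mathbb EX=x,\qquad\mathrm{Var}\langle X,y\rangle\le\sum_ix_iy_i^2\quad\text{for all }y.$$

To pass from variances to normalizing constants, define $\psi(h)=y-y^2$ with $y=\min\{h,\frac12\}$. For $h\ge0$,
$$\max\left\{h-h^2,\ \tfrac12\min\{h,\tfrac12\}\right\}\le\psi(h)\le h.\tag{8}$$
We claim that for all $h\in[0,\infty]^{\mathcal I}$,
$$\mathbb Ee^{-\langle X,h\rangle}\le\exp\Big(-\min\Big\{\sum_ix_i\psi(h_i),\ \tfrac12\Big\}\Big).\tag{9}$$
Indeed, let $y_i=\min\{h_i,\frac12\}$, $a=\langle x,y\rangle$, $V=\sum_ix_iy_i^2\le a/2$ and $s=\min\{1,1/a\}$. The centered variable $\Delta=s\langle X-x,y\rangle$ is at least $-1$, so $e^{-\Delta}\le1-\Delta+\Delta^2$. Therefore
$$\mathbb Ee^{-\langle X,h\rangle}\le\mathbb Ee^{-s\langle X,y\rangle}\le e^{-sa}(1+s^2V)\le e^{-s(a-V)}.$$
If $s=1$, this gives Eq. (9) directly. Otherwise $s(a-V)\ge\frac12$, which also gives it.

The relaxed objective is therefore defined by
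$$\begin{aligned}
Y_x&=\textstyle\sum_{n,\lambda}x_{n\lambda}\,\psi(\gamma\lambda g_n),\\
\tilde F_x&=\langle\beta(u(x)),\theta\rangle+g_0+\gamma^{-1}\min\{Y_x,\tfrac12\},\\
\tilde R(x)&=e^{\gamma\langle\mu,u(x)\rangle}\,\mathbb E_{\nu_P}e^{\gamma(P-\tilde F_x)}.
\end{aligned}\tag{10}$$
It is convex in $x$, being an average of exponentials of convex functions. Applying Eq. (9) at each $\theta$ gives $\mathbb ER(u(X))\le\tilde R(x)$. Thus a convex program followed by rounding produces a batch of $n_0=O(k+d)$ points.

Finally, let $s_0=\lceil Cd\log(2d)\rceil$ for a sufficiently large $C$, and let $T_0=\lceil s_0\log(d^2s_0)\rceil$ and $T=\lfloor M/(2n_0)\rfloor$. We use a burn-in followed by the usual Frank–Wolfe step sizes:
$$\gamma=2/s_0\ \text{ for }T_0\text{ iterations},\qquad\text{then }\gamma=2/s\ \text{ for }s=s_0+1,\dots,T.\tag{11}$$
The lower bound on $M$ in Theorem 3.1 ensures that $T\ge T_0\ge s_0$. Hence at most $2Tn_0\le M$ points are selected.

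### 3.4. Output

The last iterate still contains a multiple $\alpha$ of $P_0$. After the burn-in, $\alpha\le1/(d^2s_0)$. Since $1-2/s\le(s-1)/s$, the final value satisfies $\alpha\le1/(d^2T)$. This is small enough to discard.

**Lemma 3.7.** *If the last iterate has $J(P)\le2$, then $J(F_w)\le J(P)+Cd/T$.*

*Proof.* Lemma 3.4 and the bound $F_w\ge-C_0d|\theta|$ give $F_w\ge P-C(1+|\theta|)/T$. By Lemma 3.3, convexity and $|\theta|\le\sum_i|\theta_i|$, we have $\mathbb E_{\nu_P}e^{c|\theta|/d}\le2$. Since $T\ge s_0$, Jensen's inequality yields
$$Z(F_w)/Z(P)\le\mathbb E_{\nu_P}e^{C(1+|\theta|)/T}\le e^{Cd/T}.$$
Also $|L(F_w)-L(P)|\le C\alpha d$. ∎

### 3.5. Approximation Guarantee

It remains to show that the relaxation has a good solution. The main tool is that a nonnegative convex summand of a potential has all its moments controlled by its mean. The bound stays proportional to the mean even when the mean is tiny, so it can be summed over $k$ points without losing a factor of $k$. Its proof uses the standard lifting of a convex function to its epigraph.

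**Lemma 3.8.** *Let $g\ge0$ and $V$ be convex, let $\nu=\nu_{g+V}$, and let $a=\mathbb E_\nu g<\infty$. Then for all integers $j\ge1$,*
$$\mathbb E_\nu g^j\le j!\,a(1+a)^{j-1}.$$

*Proof.* Let $U=g(\theta)+E$, where $\theta\sim\nu$ and $E$ is an independent standard exponential variable. The density of $U$ at $t$ is proportional to
$$e^{-t}\int e^{-V(\theta)}\mathbf 1\{g(\theta)\le t\}\,d\theta.$$
Marginals of log-concave functions are log-concave (Prékopa, 1973), so this density and its survival function $S$ are log-concave. Since $S(0)=1$, we have $S(s+t)\le S(s)S(t)$.

Put $u_j=\mathbb EU^j/j!$, so that $u_0=1$ and $u_1=1+a$. For $j\ge2$,
$$u_j=\int_0^\infty\!\!\int_0^\infty\frac{s^{j-2}}{(j-2)!}S(s+t)\,ds\,dt\le u_{j-1}u_1.$$
The binomial theorem gives $u_j=\sum_{i\le j}\mathbb E_\nu g^i/i!$. Hence $\mathbb E_\nu g^j/j!=u_j-u_{j-1}\le au_{j-1}\le a(1+a)^{j-1}$. ∎

**Lemma 3.9.** *There is an $x^\star\in\mathcal X$ with $u(x^\star)=v$ such that, for every admissible $P$ with $J(P)\le2$ and every $0<\gamma\le2/s_0$,*
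$$\log\big(K\tilde R(x^\star)\big)\le(1-\gamma)J(P)+\gamma J(F_v)+C\gamma^2d.$$

*Proof.* For $n$ in the support of $v$, let $a_n=\mathbb E_{\pi_v}[v_ng_n]$. By Eq. (3), $\sum_na_n\le C_0d/2$. Choose a power of two $\lambda_n$ such that $r_n=v_n/\lambda_n$ satisfies
$$\max\{1,a_n\}\le r_n<2\max\{1,a_n\}.$$
Set $x^\star_{n\lambda_n}=r_n$ and all other entries to zero. Then $(n,\lambda_n)\in\mathcal I$, $\sum_nr_n\le m$ and $u(x^\star)=v$, so $x^\star\in\mathcal X$. Writing $h_n=\lambda_ng_n$, we have
$$G_v=\sum_nr_nh_n,\qquad Y:=Y_{x^\star}=\sum_nr_n\psi(\gamma h_n).$$

Let $\tilde\pi=e^{-\tilde F_{x^\star}}/Z(F_v)$. By the definitions of $K$, $\tilde R$ and $J$,
$$\log\big(K\tilde R(x^\star)\big)=(1-\gamma)J(P)+\gamma J(F_v)+\log\int\nu_P^{1-\gamma}\tilde\pi^\gamma.$$
So it suffices to bound the integral by $1+C\gamma^2d$. The integrand vanishes where $P=\infty$. Elsewhere,
$$\tilde\pi\le\nu_P\exp\big(D-\gamma^{-1}\min\{Y,\tfrac12\}\big),\qquad D=P-\langle\beta(v),\theta\rangle+\log\frac{Z(P)}{Z(F_v)}.\tag{12}$$
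Let $\Omega_3=\{D>1/(16\gamma)\}$. Split its complement into $\Omega_1$, where $G_v\le1/(4\gamma)$, and the remainder $\Omega_2$.

*On $\Omega_1$.* Eq. (8) gives $Y\le\frac14$ and $\gamma^{-1}Y\ge G_v-\gamma\sum_nr_nh_n^2$. The numbers $4\gamma r_nh_n$ sum to at most one, so convexity of the exponential gives
$$\tilde\pi\le\pi_v\exp\Big(\sum_n4\gamma r_nh_n\cdot\frac{h_n}4\Big)\le\pi_v\Big(1+4\gamma\sum_nr_nh_n(e^{h_n/4}-1)\Big).$$
Apply Lemma 3.8 to the summand $v_ng_n=r_nh_n$ of $F_v$. Since $1+a_n\le2r_n$, it gives $\mathbb E_{\pi_v}[r_nh_n^{j+1}]\le(j+1)!\,2^ja_n$. Thus
$$\mathbb E_{\pi_v}\big[r_nh_n(e^{h_n/4}-1)\big]\le a_n\sum_{j\ge1}(j+1)2^{-j}=3a_n,$$
and $\int_{\Omega_1}\tilde\pi\le1+6C_0\gamma d$.

*On $\Omega_2$.* Since every $r_n\ge1$, Eq. (8) gives $Y\ge\frac12\min\{\gamma G_v,\frac12\}\ge\frac18$. By Eq. (12), $\int_{\Omega_2}\tilde\pi\le e^{-1/(16\gamma)}\le16\gamma$.

*On $\Omega_3$.* Both $P$ and $F_v$ are regular, so Lemma 3.3 and Eq. (5) give $\mathbb E_{\nu_P}e^{D/(C_1d)}\le C$. Using Eq. (12) and $\gamma\le1/(2C_1d)$,
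$$\int_{\Omega_3}\nu_P^{1-\gamma}\tilde\pi^\gamma\le\mathbb E_{\nu_P}[e^{\gamma D};\Omega_3]\le C\exp\Big(-\frac1{32C_1\gamma d}\Big)\le\gamma^2d.$$
The last step holds because $1/(\gamma d)$ is at least a large multiple of $\log(2d)$.

On $\Omega_1\cup\Omega_2$, use $\nu_P^{1-\gamma}\tilde\pi^\gamma\le(1-\gamma)\nu_P+\gamma\tilde\pi$. The whole integral is then at most
$$1-\gamma+\gamma(1+6C_0\gamma d+16\gamma)+\gamma^2d\le1+C\gamma^2d.\qquad∎$$

The algorithm works with Monte Carlo estimates of $\tilde R$ and $R$. Appendix B proves that this costs little.

**Lemma 3.10.** *Let $P$ be admissible with $J(P)\le2$, and let $\gamma$ be a step size from Eq. (11). Within the cost stated in Theorem 3.1, and with probability at least $1-1/(20M)$, one can find $u\in\mathcal W$ with $\|u\|_0\le n_0$, $\|u\|_1\le mW$ and $R(u)\le\tilde R(x^\star)+M^{-2}$.*

*Proof of Theorem 3.1.* Suppose the current iterate has $J(P)\le2$. Then $K\le e^3$ and $M^{-2}\le\gamma^2d$, and the right-hand side in Lemma 3.9 is at least $-1$. Eq. (7) and Lemmas 3.9 and 3.10 therefore give a universal $C_2\ge1$ such that
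$$J(P^+)\le(1-\gamma)J(P)+\gamma J(F_v)+C_2\gamma^2d.\tag{13}$$
We have $J(F_v)\le3/2$, and the constant in $s_0$ can be chosen so that $C_2\gamma d\le1/2$. Hence $J(P^+)\le2$. Since $J(P_0)\le1$ and there are at most $M$ iterations, Eq. (13) holds at every iteration with probability at least $0.9$, including the estimation steps of Section 3.1.

The excess $J(P)-J(F_v)$ is initially at most $2$. After the burn-in, it is at most $2/s_0+2C_2d/s_0\le4C_2d/s_0$. Since
$$\Big(1-\frac2s\Big)\frac1{s-1}+\frac1{s^2}\le\frac1s,$$
induction bounds the final excess by $4C_2d/T$. Lemma 3.7 now gives
$$J(F_w)\le J(F_v)+Cd/T\le J(F_v)+Cd(k+d)/M.$$
The output is a convex combination of the batches, so $w\in\mathcal W$ and $\|w\|_1\le mW\le MW$. Lemma 3.5 gives both (a) and (b). ∎

## 4. Hardness of Approximation

This section shows that the error term in Theorem 3.1 is essentially the best that an efficient algorithm can guarantee. We use the Rényi divergence $\mathrm D_{1/2}(\pi,\pi')=-2\log\int\sqrt{\pi\pi'}$. It is at most the KL divergence in either direction, and the total variation distance is at least $1-e^{-\mathrm D_{1/2}/2}$.

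**Theorem 4.1.** *Fix $\eta\in(0,1)$ and $a\ge1$. Given an explicit log-concave model with piecewise linear potentials and an integer $k\ge d$, it is NP-hard to distinguish between the following cases:*

1. *Some $v$ with at most $k$ nonzero entries, all in $[1,N]$, has $\pi_v=\pi$.*
2. *For every $k\le M\le d^ak$, every $w\ge0$ with $\|w\|_0\le M$ has $\mathrm D_{1/2}(\pi,\pi_w)\ge d^{1-\eta}k/M$.*

In these instances $d=\mathrm{polylog}(N)\to\infty$, and the divergences can be computed from $w$ by one-dimensional integration. So unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm improves the error term of Theorem 3.1 by a power of $d$. In particular, geometric decay in $M/k$ is unattainable in this range. Nor can such an algorithm reach total variation error $0.99$ with $d^{1-2\eta}k$ points (for $\eta<1/2$), whereas GTB reaches any fixed accuracy with $O(kd\log^2d)$ points.

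### 4.1. Approximating an Exact Cover

A label cover instance is a bipartite multigraph with an alphabet $\Sigma$ and a partial map $\sigma_{uv}:\Sigma\to\Sigma$ on each edge. A labeling satisfies the edge if $\sigma_{uv}$ sends the label of $u$ to the label of $v$. For every constant $b>0$, given an instance of size $n$ with $|\Sigma|\le n$, it is NP-hard to decide whether all edges can be satisfied or at most a $(\log n)^{-b}$ fraction can (Dinur & Steurer, 2014, Corollary 1.4). Representing any edge weights by multiplicities, we may assume that there are $t$ edges, with $n\le t\le\mathrm{poly}(n)$.

We first balance the degrees. Replace each vertex $u$ by $\deg u$ copies. Replace each edge $uv$ by $t^2$ edges, where edge $(i,j)\in[t]^2$ joins copy $i\bmod\deg u$ of $u$ to copy $j\bmod\deg v$ of $v$. The optimal value is unchanged: a labeling of the copies yields one of the same expected value by choosing an independent uniform index in $[t]$ for each original vertex. The new instance has $k=2t$ vertices and $t^3$ edges, and each vertex meets at most a $4/k$ fraction of the edges.

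We now build a set system in the manner of Lund & Yannakakis (1994). Let $\mathcal H$ be a polynomial-size family of unbiased, four-wise independent maps $\chi:\Sigma\cup\{\bot\}\to\{0,1\}$, where $\bot$ stands for an undefined value of $\sigma_{uv}$. The universe $\mathcal U$ consists of all pairs $(uv,\chi)$. For each left vertex $u$, right vertex $v$ and label $l\in\Sigma$, define
$$S_{u,l}=\{(uv',\chi):\chi(\sigma_{uv'}(l))=0\},\qquad S_{v,l}=\{(u'v,\chi):\chi(l)=1\}.$$
A satisfying labeling selects $k$ sets that partition $\mathcal U$.

**Lemma 4.2.** *Let $\rho\ge1$, and suppose that no labeling satisfies more than a $1/(256\rho^2)$ fraction of the edges. If $y$ is a nonnegative combination of the indicators of at most $\rho k$ sets, then $(y_e-1)^2\ge1/(34\rho)$ for at least $|\mathcal U|/24$ elements $e$.*

*Proof.* Give each vertex the list of labels whose sets are used. On average over edges, the two lists have total length at most $4\rho$. So the total is at most $16\rho$ on at least $3/4$ of the edges.

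If such an edge has a satisfying pair in its lists, random labels from the lists satisfy it with probability at least $1/(64\rho^2)$. By hypothesis, at most $1/4$ of all edges are of this kind. Hence at least half of the edges have total list length at most $16\rho$ and no satisfying pair.

On each of these edges, the two endpoints involve disjoint arguments of $\chi$. Grouping terms with the same argument gives $y=\sum_jt_j(1+\epsilon_j)$, with at most $16\rho$ terms, $t_j\ge0$, and four-wise independent uniform signs $\epsilon_j$. With $\tau=\sum_jt_j$,
$$s^2:=\mathbb E_\chi(y-1)^2\ge(\tau-1)^2+\frac{\tau^2}{16\rho}\ge\frac1{17\rho},\qquad\mathbb E_\chi(y-1)^4\le3s^4.$$
The Paley–Zygmund inequality gives $\Pr_\chi\big((y-1)^2\ge s^2/2\big)\ge1/12$. ∎

### 4.2. Embedding in a Log-Concave Model

Let $p=\lceil\log_2|\mathcal U|\rceil$, and identify $\mathcal U$ with a subset of $\{-1,1\}^p$. Define
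$$\mathcal K=\Big\{z\in\mathbb R^p:\sum_{j\ne i}|z_j|\le1\text{ for all }i\Big\},\qquad h_e(z)=p(p-1)\big(\langle e,z\rangle-1\big)_+.$$
For $y\in\mathbb R_+^{\mathcal U}$, let $\omega_y$ be the density on $\mathcal K$ proportional to $\exp(-\sum_ey_eh_e)$.

**Lemma 4.3.** *For all $y\ge0$,*
$$\mathrm D_{1/2}(\omega_{\mathbf 1},\omega_y)\ge\frac{c}{p\,|\mathcal U|}\sum_e\min\{(y_e-1)^2,1\}.$$

*Proof.* The cap $\mathcal K_e=\mathcal K\cap\{h_e>0\}$ lies in the open orthant with sign pattern $e$, so the caps are disjoint. The complement in $\mathcal K$ of all $2^p$ caps is the unit $\ell_1$ ball.

The slice of $\mathcal K_e$ at $\langle e,z\rangle=s$ is the simplex $\{e_iz_i\ge s-1\text{ for all }i\}$, with scale $1-(p-1)(s-1)$. Integrating over $s$ shows that $\mathcal K_e$ has volume $1/((p-1)p!)$, which is a $1/(p2^p)$ fraction of $\mathcal K$. It also shows that, for $z$ uniform on $\mathcal K_e$, the variable $\xi=h_e(z)$ has density $(1-\xi/p)^{p-1}$ on $[0,p]$. Since $\mathbb E\xi\le1$, we obtain $\omega_{\mathbf 1}(\mathcal K_e)\ge c/(p2^p)$.

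Let $\Gamma(s)=\log\mathbb E\exp(-s\xi)$. For $s\in[0,2]$, the tilted density of $\xi$ is at least $\exp(-3)$ on $[0,1]$, so $\Gamma''(s)\ge c$. The conditional laws of $\omega_{\mathbf 1}$ and $\omega_y$ on $\mathcal K_e$ therefore have Rényi divergence
$$\Delta_e=\Gamma(1)+\Gamma(y_e)-2\Gamma\big(\tfrac{1+y_e}2\big)\ge c\min\{(y_e-1)^2,1\},$$
where we use that $\Delta_e$ increases in $y_e$ for $y_e\ge1$. Minimizing over the mass that $\omega_y$ assigns to the cap gives
$$\int_{\mathcal K_e}\big(\sqrt{\omega_{\mathbf 1}}-\sqrt{\omega_y}\big)^2\ge\omega_{\mathbf 1}(\mathcal K_e)\big(1-\exp(-\Delta_e)\big).$$
Sum over $e$, and use $\mathrm D_{1/2}\ge\int(\sqrt{\omega_{\mathbf 1}}-\sqrt{\omega_y})^2$ and $2^p\le2|\mathcal U|$. ∎

*Proof of Theorem 4.1.* Let $j=\lceil3/\eta\rceil$ and $b=2ja+1$. Note that $p=\Theta(\log n)$, and set $d=p^j$, so that $k\ge d$ for large $n$. Split $\theta\in\mathbb R^d$ into $d/p$ blocks $\theta^i$, take the uniform prior on $\mathcal K^{d/p}$, and put $H_e(\theta)=\sum_ih_e(\theta^i)$.

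Let $N_0$ be the number of sets, and let $n_e$ be the number that contain $e$. The data consist of one potential for each set and one for each element:
$$f_S=\frac1{N_0}\sum_{e\in S}H_e,\qquad f_e=\Big(1-\frac{n_e}{N_0}\Big)H_e.$$
Every coreset posterior has the form $\omega_y^{\otimes d/p}$, and the full data give $y=\mathbf 1$.

If the instance is satisfiable, placing weight $N_0$ on the $k$ sets of a partition also gives $y=\mathbf 1$. This is case 1.

Otherwise, Lemma 4.2 applies with $\rho=M/k\le p^{ja}$ for large $n$. The element potentials in a coreset alter at most $M\le|\mathcal U|/48$ coordinates of $y$. So at least $|\mathcal U|/48$ coordinates still have $(y_e-1)^2\ge1/(34\rho)$. Since $\mathrm D_{1/2}$ is additive over independent blocks, Lemma 4.3 gives
$$\mathrm D_{1/2}(\pi,\pi_w)\ge\frac{c\,d}{p^2}\cdot\frac kM\ge d^{1-\eta}\frac kM$$
for large $n$, because $d^\eta\ge p^3$. This is case 2. ∎

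## 5. Conclusion

This paper showed that in a log-concave model, the existence of a good small coreset is enough to find one efficiently. GTB matches the best $k$-point coreset up to an additive $O(d(k+d)/M)$, and for $k\ge d$ this is optimal up to a factor $d^{o(1)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The contribution is theoretical. GTB uses a preliminary sample from the full posterior, and the polynomials in its running time are large. It remains open whether the $d^2/M$ term is needed when $k\ll d$, and whether generalized linear models admit a better factor than general log-concave models.

## A. Technical Results and Proofs

If $H$ is convex with $\inf H=0$ and $a\in(0,1]$, then
$$Z(aH)\le a^{-d}Z(H).\tag{14}$$
To see this, use $H(a\theta+(1-a)z)\le aH(\theta)+(1-a)H(z)$ inside the integral over $\theta$, and let $H(z)\to0$.

*Proof of Lemma 3.3.* A log-concave density is bounded, so $H=P-\inf P$ is well defined, and $P\le H$. Eq. (14) gives $\mathbb E_{\nu_P}e^{H/2}\le2^d$, which proves the first claim of item 2. The Donsker–Varadhan inequality then gives
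$$\mathbb E_{\pi^A}H\le2(3+d\log2)\le8d.$$
By Markov's inequality, the convex set $\{H\le80d\}$ has $\pi^A$-probability at least $0.9$, and so $\pi$-probability at least $0.81$. It therefore contains $B$. Since $\inf P=-H(0)$, item 1 follows.

For a unit vector $z$, the event $E=\{|\langle z,\theta\rangle|\le3\}$ has $\pi(E)\ge3/4$, so $\pi^A(E)\ge1/2$. Data processing gives $3\ge\frac12\log(1/\nu_P(E))-\log2$, and hence $\nu_P(E)\ge e^{-8}$. The marginal of $\langle z,\theta\rangle$ under $\nu_P$ is log-concave. The density bound in Section 3.1 shows that its standard deviation is at most $C$, and Chebyshev's inequality then bounds its mean by $C$ in absolute value. The exponential tail bound completes item 2.

Items 1 and 2 applied to $F$ give $\mathbb E_\pi|F|\le Cd$. Item 3 now follows from item 1 and the identity
$$\mathrm{KL}(\pi^A\|\nu_P)=\mathbb E_{\pi^A}[P-F]+\log\frac{Z(P)}{Z(F)}-\log\pi(A),\tag{15}$$
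whose left-hand side lies in $[0,3]$. ∎

*Proof of Lemma 3.4.* The function $(\theta,s)\mapsto sF(\theta/s)$ is jointly convex, so $P_0$ is convex. Clearly $P_0(0)=0$. The choices $s=1$ and $s=1+20|\theta|$ give the two upper bounds.

Let $\kappa=-\inf F\in[0,80d]$, $H=F+\kappa$ and $\Lambda=200d^2-\kappa\ge120d^2$. Then
$$P_0(\theta)+\kappa=\inf_{s\ge1}\{sH(\theta/s)+\Lambda(s-1)\}\ge0,$$
which gives the lower bound.

If $P_0(\theta)+\kappa<t$, then $H(\theta/s)\le t$ for some $1\le s\le\bar s:=1+t/\Lambda$. Convexity and $H(0)=\kappa$ give $H(\theta/\bar s)\le bt$, where $b=1+\kappa/\Lambda$. Hence $\{P_0+\kappa<t\}\subseteq\bar s\,\{H\le bt\}$. With $a=1-d/\Lambda$, the layer-cake formula and Eq. (14) give
$$Z(P_0+\kappa)\le\int_0^\infty e^{-at}\,\mathrm{vol}\{H\le bt\}\,dt=\frac{Z(aH/b)}a\le\frac{b^d}{a^{d+1}}Z(H)\le eZ(H).\qquad∎$$

*Proof of Lemma 3.5.* For $w\in\mathcal W$ with $Z(F_w)<\infty$,
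$$\mathrm{KL}(\pi\|\pi_w)-J(F_w)=\langle\beta(w),\mathbb E_\pi\theta\rangle+\sum_nw_n(\mathbb E_\pi g_n-\mu_n).$$
The first term has absolute value at most $C_0d\zeta$. By Eqs. (2) and (4), $0\le\mathbb E_\pi g_n-\mu_n\le Cd\sqrt\zeta$. Since $\zeta=\delta M^{-10}$, this proves the first and last claims.

For the remaining claim, note that $\pi(A^c)\le2M\zeta$. By Cauchy–Schwarz,
$$|\mathbb E_{\pi^A}\phi-\mathbb E_\pi\phi|\le2\|\phi\|_{L^2(\pi)}\sqrt{\pi(A^c)}.$$
Apply this to $F$, $P_0$, $g_0$ and, if $\alpha<1$, to $\langle\beta(w),\theta\rangle$. Each has norm at most $Cd$. Also, Eq. (2) gives $\mathbb E_{\pi^A}G_w\le\langle\mu,w\rangle/\pi(A)$. Substituting into Eq. (15) yields
$$\mathrm{KL}(\pi^A\|\nu_P)\le J(P)+Cd\sqrt{M\zeta}\le J(P)+1/M.\qquad∎$$

*Proof of Lemma 3.6.* There are $r=d+2$ linear forms to preserve. Repeat the following step while $n=\|x\|_0>n_0$.

Let $\mathcal J=\{i:0<x_i\le2m/n\}$, so that $|\mathcal J|\ge n/2$. Consider the vectors $z\in\mathbb R^{\mathcal J}$ for which all $r$ forms vanish at $(x_iz_i)_i$, and let $\Pi$ be the orthogonal projection onto this subspace. Since $\sum_j(1-\Pi_{jj})\le r$, at least $n/2-2r\ge n/4$ indices have $\Pi_{jj}\ge1/2$. Choose such an index $j$ uniformly, and let $z$ be the $j$th column of $\Pi$ divided by its $\ell_\infty$ norm, extended by zero. With an independent uniform sign $\epsilon$, set
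$$x_i'=x_i(1+\epsilon z_i).$$

This step has mean zero and preserves nonnegativity and the $r$ forms. Moreover, $\mathbb Ezz^\top\preceq(16/n)\Pi\preceq(16/n)I_{\mathcal J}$, so
$$\mathrm{Cov}(x')\preceq\frac{32m}{n^2}\,\mathrm{diag}(x).$$
For each $j$, at least one sign sets a coordinate to zero, so the expected number of steps is at most twice the initial support size. Writing $n'=\|x'\|_0$ and using $\mathbb E|z_i|\le4/\sqrt n\le1/2$, we also have
$$\mathbb E[x_i';\,n'<n]\ge\frac{x_i}2\big(1-\mathbb E|z_i|\big)\ge\frac{x_i}4.$$

Let $b(n)=\sum_{n_0<l\le n}128m/l^2\le1$. When the support shrinks, $b$ falls by at least $128m/n^2$. The last two displays therefore show that, for each fixed $y$,
$$\langle x,y\rangle^2+b(\|x\|_0)\sum_ix_iy_i^2$$
is a bounded supermartingale. Optional stopping gives $\mathbb EX=x$ and the variance bound. ∎

## B. Monte Carlo Implementation

*Proof of Lemma 3.10.* Put $\xi=M^{-2}/10$. Let $\phi_x=\exp\big(\gamma(\langle\mu,u(x)\rangle+P-\tilde F_x)\big)$, so that $\tilde R(x)=\mathbb E_{\nu_P}\phi_x$. By Eq. (5), $\mathbb E_{\nu_P}\phi_x^2\le C$ for every $x\in\mathcal X$. The same holds for the integrand of $R(u)$ when $u\in\mathcal W$.

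*Estimating the relaxation.* Let $\hat{\mathbb E}$ denote an average over $S$ draws from $\nu_P$. Truncating $\phi_x$ at level $\tau=C/\xi$ changes its mean by at most $\xi$. At each $\theta$, the truncated value is a $\tau$-Lipschitz function of
$$\gamma\langle\mu,u(x)\rangle-\gamma\langle\beta(u(x)),\theta\rangle-\min\{Y_x(\theta),\tfrac12\}.$$
The first term is a bounded constant. The second is linear with bounded slope, and $\mathbb E_{\nu_P}|\theta|^2\le Cd$. The function $Y_x$ combines $|\mathcal I|$ bounded functions with total weight at most $m$. Symmetrization and contraction (Ledoux & Talagrand, 1991) therefore give
$$\mathbb E\Big[\sup_{x\in\mathcal X}\big|(\mathbb E_{\nu_P}-\hat{\mathbb E})\min\{\phi_x,\tau\}\big|\Big]\le\frac{C\tau\big(\sqrt d+m\sqrt{\log(2|\mathcal I|)}\big)}{\sqrt S}.$$
Take $S=\mathrm{poly}(M,\log|\mathcal I|)$. By the Markov and Chebyshev inequalities, with probability at least $1-1/(40M)$,
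$$\tilde R(x)\le\hat{\mathbb E}\phi_x+2\xi\ \text{ for all }x\in\mathcal X,\qquad\hat{\mathbb E}\phi_{x^\star}\le\tilde R(x^\star)+\xi.$$

*Solving it.* The empirical problem is convex and depends on $x$ only through $S+d+2$ linear forms. Under these forms, the image of $\{x\ge0:\sum_ix_i\le m\}$ is the convex hull of $|\mathcal I|+1=O(N\log(dW))$ explicit points. Linear optimization over it takes one scan. The ellipsoid method (Grötschel et al., 1988) thus solves the problem to accuracy $\xi$ with polynomially many scans, and returns a combination of at most $S+d+3$ of the points.

By Eq. (3), $x^\star$ satisfies the two constraints defining $\mathcal W$ with a factor of two to spare. Running the method with those tighter constraints absorbs its feasibility error. We obtain $x\in\mathcal X$ with $\hat{\mathbb E}\phi_x\le\hat{\mathbb E}\phi_{x^\star}+\xi$, and hence $\tilde R(x)\le\tilde R(x^\star)+4\xi$.

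*Rounding.* Since $\mathbb ER(u(X))\le\tilde R(x)\le C$, a rounding satisfies $R(u(X))\le\tilde R(x)+\xi$ with probability at least $c\xi$. Draw $C\xi^{-1}\log M$ roundings. Estimate each value of $R$ to within $\xi$ from $\mathrm{poly}(M)$ fresh draws, and keep the best.

With probability at least $1-1/(40M)$, this finishes in polynomial time and gives $R(u)\le\tilde R(x^\star)+7\xi$. The other properties of $u$ follow from Lemma 3.6 and $\lambda\le W$. ∎

*Producing the draws.* Algorithm 1 draws from $\pi$ and from the densities $\nu_P$ of regular iterates. Given the usual starting point and inner and outer radii, a log-concave density can be sampled to inverse-polynomial total variation error with polynomially many evaluations (Lovász & Vempala, 2007). Sufficiently small inverse-polynomial errors in the potential are tolerated (Belloni et al., 2015).

For $\pi$, the starting point and radii are inputs, and they affect only the running time. For $\nu_P$, Lemma 3.3 supplies them. Evaluating $P_0$ requires only a grid search over $1\le s\le C(1+|\theta|)$, because increasing $s$ by $t$ raises the objective of Eq. (6) by at most $200d^2t$. Each draw therefore costs polynomially many passes over the data.
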